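# MINIMAX RATES FOR EVALUATING MULTIMODAL CONTRASTIVE MODELS WITH UNKNOWN MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with the InfoNCE loss estimates the pointwise mutual information (PMI) between two modalities. We ask how accurately the outcome of training can be measured when the true PMI is unavailable. For α-Hölder PMI and arbitrary marginals in dimensions $d_X$ and $d_Y$, we determine the minimax rate for estimating the mutual information, the irreducible InfoNCE loss, and the excess risk and PMI error of a given score. From $n$ pairs the rate is, up to constants,

$$n^{-1/2}+n^{-\frac{4\alpha}{4\alpha+d_X+d_Y}}+(n\log n)^{-\frac{2\alpha}{\max\{d_X,d_Y\}}}.$$

The last term disappears when the marginals are known. Unknown marginals therefore slow down evaluation exactly when $|d_X-d_Y|>4\alpha$, although they do not affect the exponent for learning PMI. In that regime unpaired data give a polynomial improvement. We also show that PMI errors far below the minimax learning rate can be measured with vanishing relative error.

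## 1 INTRODUCTION

The population minimizer of the InfoNCE loss (Oord et al., 2018) is the PMI between the two modalities. Anonymous (2027) showed that, for α-Hölder PMI in total dimension $d=d_X+d_Y$, empirical InfoNCE minimizers attain the optimal squared error $n^{-2\alpha/(2\alpha+d)}$ up to logarithms. Their upper bound allows arbitrary marginals, while their lower bound uses known uniform ones. They conclude that the marginals are not what makes the problem hard.

That paper plots the PMI error and the excess risk for synthetic data, where the true PMI is known. On real data neither quantity is observable, because a held-out loss contains an unknown irreducible part. How accurately can these quantities be measured, and are the marginals still harmless?

We answer both questions in the same model, with no assumption on the marginals. Our contributions are the following.

- We find the exact minimax rate for every smoothness and every pair of dimensions. Below smoothness $d/4$ it has two regimes, separated by the line $|d_X-d_Y|=4\alpha$.
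- We quantify the value of unpaired data. They improve the rate if and only if the dimensions differ by more than $4\alpha$.
- We estimate the PMI error of any bounded score at a resolution polynomially finer than the learning rate. This gives a confidence bound on the approximate sufficiency of its encoders.

## 2 Related work

**Statistical theory of contrastive learning.** Oko et al. (2025) relate the contrastive excess risk to approximate sufficiency. Han et al. (2025) and Anonymous (2027) give rates for learning PMI. These works bound the error of a training procedure in advance. We estimate the error of the score that training produced.

**Information functionals.** For a smooth density bounded away from zero, the rate $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$ for integral functionals goes back to Birgé & Massart (1995) and Kerkyacharian & Picard (1996). We use their third-order expansion. Kandasamy et al. (2015), Han et al. (2020) and Berrett & Samworth (2023) treat entropies and divergences, again assuming smooth densities. With smoothness imposed on the density ratio, Nguyen et al. (2010) and Holzmann & Meister (2026) obtain the root-$n$ rate for the KL divergence when $\alpha>d/2$. These are the closest earlier results we know.

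**Rough designs and large alphabets.** The cost of an unknown design in regression functionals is studied by Robins et al. (2008), McClean et al. (2024), Aronow & Lopatto (2026) and Dobriban et al. (2026). Multiplying independent undersmoothed fits is the double cross-fitting of Newey & Robins (2018). Our interpolation weights are related to matching weights (Lin et al., 2023; Holzmann & Meister, 2024). The passage from $n$ to $n\log n$ by polynomial approximation and moment matching comes from Jiao et al. (2015) and Wu & Yang (2016). Kong & Valiant (2018) use unbiased estimates of polynomials in a covariance operator, as we do in Appendix A.3.

## 3 Problem setup

### 3.1 InfoNCE loss and the Hölder model

Let $P$ be a law on $[0,1]^{d_X}\times[0,1]^{d_Y}$ and let $Q=P_X\otimes P_Y$. The norm $\|h\|_{C^\alpha}$ sums the sup norms of the derivatives of order less than $\alpha$ and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of those of order $\lceil\alpha\rceil-1$. The model is

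$$\mathcal P=\{P:\ dP/dQ=r=e^{s^\star}\text{ for some }s^\star\text{ with }\|s^\star\|_{C^\alpha}\le M\}.$$

The marginals may be discrete, singular or continuous. For $K\ge2$ independent pairs from $P$, the population InfoNCE loss is

$$L_K(s)=\mathbb E\Big[-s(X_1,Y_1)+\tfrac12\log\tfrac1K\sum_{j=1}^Ke^{s(X_1,Y_j)}+\tfrac12\log\tfrac1K\sum_{j=1}^Ke^{s(X_j,Y_1)}\Big].$$

### 3.2 Evaluation targets and minimax risk

Let $s$ be a measurable score with $\|s\|_\infty\le M_0$, for example one trained on separate data. It need not be smooth. The four *targets* are

$$I=\int r\log r\,dQ,\qquad L_K(s^\star),\qquad \mathcal E_K(s)=L_K(s)-L_K(s^\star),\qquad \mathrm{Err}_Q(s)=\mathrm{Var}_Q(s-s^\star).$$

For the last two, upper bounds hold for every such $s$, and lower bounds hold already for $s=0$.

We observe $n$ independent pairs. In the *unpaired setting* we also observe $n_X-n$ draws from $P_X$ and $n_Y-n$ draws from $P_Y$. The minimax risk of a target $T$ is

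$$\mathcal R(T)=\inf_{\widehat T}\sup_{P\in\mathcal P}\big\{\mathbb E(\widehat T-T(P))^2\big\}^{1/2}.$$

Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,d_X,d_Y,M,M_0,K$, and $n$ is sufficiently large throughout. With $d_{\max}=\max\{d_X,d_Y\}$, define

$$\rho_*=n^{-\frac{4\alpha}{4\alpha+d}},\qquad \rho_n=\rho_*+(n\log n)^{-\frac{2\alpha}{d_{\max}}},\qquad \rho(n_X,n_Y)=\rho_*+n_X^{-\frac{2\alpha}{d_X}}+n_Y^{-\frac{2\alpha}{d_Y}}.$$

## 4 Minimax rates for evaluation

### 4.1 Estimation of integral functionals of PMI

One upper bound covers all four targets. Fix $k\ge1$ and let $Q_k=P_X\otimes P_Y^{\otimes k}$. For $z=(x,y_1,\dots,y_k)$, write $\bar u(z)=k^{-1}\sum_ju(x,y_j)$. Let $\varphi(z,t)$ be measurable, with $t$-derivatives of orders $0$ to $4$ uniformly bounded on $[e^{-M},e^M]$. Set

$$T_\varphi=\int\varphi(z,\bar r(z))\,Q_k(dz),\qquad \sigma_\varphi=\|\varphi(\cdot,\bar r)\|_{L^2(Q_k)}+\|\partial_t\varphi(\cdot,\bar r)\|_{L^2(Q_k)}.$$

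**Theorem 4.1.** *There is an estimator based on $n$ pairs such that, for every $P\in\mathcal P$,*

$$\{\mathbb E(\widehat T-T_\varphi)^2\}^{1/2}\lesssim\sigma_\varphi n^{-1/2}+\rho_n .$$

*In the unpaired setting, there is an estimator satisfying this bound with $\rho(n_X,n_Y)$ in place of $\rho_n$. The constants also depend on $k$ and on the derivative bound.*

The proof is in Appendix B.3. We expand $\varphi$ around a pilot estimate and estimate the quadratic and cubic terms with a product of two random smoothing kernels, one for each modality. Each kernel inserts a point into an auxiliary sample and records its polynomial interpolation weight. The means of these kernels approximate Hölder functions under every marginal law, so no density has to be estimated.

### 4.2 Exact rates and the role of the marginals

**Theorem 4.2.** *With $n$ pairs, each of the four targets has $\mathcal R(T)\asymp n^{-1/2}+\rho_n$. That is,*

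$$\mathcal R(T)\asymp\begin{cases}n^{-1/2},& d\le4\alpha,\\ n^{-4\alpha/(4\alpha+d)},&|d_X-d_Y|\le4\alpha<d,\\ (n\log n)^{-2\alpha/d_{\max}},&4\alpha<|d_X-d_Y|.\end{cases}$$

The next result shows that the third regime is caused by the marginals.

**Theorem 4.3.** *In the unpaired setting, each of the four targets satisfies*

$$n^{-1/2}+\rho(n_X\log n_X,\ n_Y\log n_Y)\ \lesssim\ \mathcal R(T)\ \lesssim\ n^{-1/2}+\rho(n_X,n_Y).$$

*If both marginals are known, then $\mathcal R(T)\asymp n^{-1/2}+\rho_*$.*

The upper bounds are proved in Appendix B.4 and the lower bounds in Appendix C. When $d_X>d_Y+4\alpha$, the known-marginal rate is reached with $n_X=n^{2d_X/(4\alpha+d)}$ observations of $X$. This number is necessary up to a logarithm. No amount of unpaired data from $Y$ improves the rate.

### 4.3 Comparison with related work: two samples versus two modalities

One can treat $I$ as a divergence between two samples, drawn from $P$ and from $Q$. First-order estimators of that divergence have a remainder of the order of the squared learning error, $n^{-2\alpha/(2\alpha+d)}$. This accounts for the condition $\alpha>d/2$ in earlier work. Theorem 4.2 improves that exponent for every $\alpha<d/2$.

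The product form of $Q$ explains the new threshold. A sample of $n$ points from $Q$ has spacing $n^{-1/d}$, whereas the $n^2$ cross pairs have spacing $n^{-1/d_{\max}}$. The best bandwidth for the quadratic term is $n^{-2/(4\alpha+d)}$. It is finer than the first spacing as soon as $\alpha<d/4$, but finer than the second only when $|d_X-d_Y|>4\alpha$.

For example, let $\alpha=1$ and $d=12$, so that the first-order rate is $n^{-1/7}$. The minimax rate is $n^{-1/4}$ for dimensions $(6,6)$ and $(n\log n)^{-1/5}$ for dimensions $(10,2)$.

## 5 Implications for trained scores and representations

When a score is accurate, the root-$n$ term in its evaluation shrinks.

**Proposition 5.1.** *For every $s$ with $\|s\|_\infty\le M_0$, there is an estimator $\widehat E\ge0$ based on $n$ pairs such that, for every $P\in\mathcal P$,*

$$\mathbb E\big|\widehat E-\mathrm{Err}_Q(s)\big|\lesssim\sqrt{\mathrm{Err}_Q(s)/n}+\rho_n .$$

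The proof is in Appendix B.4. The relative error vanishes whenever $\mathrm{Err}_Q(s)\gg\rho_n$. For every $\alpha$, this threshold is polynomially smaller than the learning rate $n^{-2\alpha/(2\alpha+d)}$. The term $\rho_n$ cannot be reduced, because the alternatives that produce it in Appendix C have $\mathrm{Err}_Q(0)\lesssim\rho_n$.

For a bounded score $s=\langle f,g\rangle/\tau$, Anonymous (2027, Appendix D.1) shows that $I(X;Y)-I(f(X);Y)\lesssim\mathrm{Err}_Q(s)$. Markov's inequality therefore gives, with probability at least $1-\beta$,

$$I(X;Y)-I(f(X);Y)\lesssim\widehat E+\beta^{-2}\rho_n .$$

This bound does not require that training found a minimizer.

## 6 Discussion

The exponent for learning a Hölder PMI depends on the dimensions through their sum. The exponent for evaluation also depends on their difference.

Our estimators use $\alpha$ and $M$, and the pilot estimate is not computationally efficient. The batch size is fixed, and we report no experiments. Theorem 4.2 is sharp up to constants, but Theorem 4.3 leaves a logarithmic gap for intermediate amounts of unpaired data.

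## A Smoothing with an unknown marginal

This appendix concerns a single modality, with an arbitrary law $\mu$ on $[0,1]^q$. Attach a uniform mark to each point, so that points lie in $\Omega=[0,1]^q\times[0,1)$ with law $\tilde\mu=\mu\otimes\mathrm{Leb}$. Functions on the cube are also viewed as functions on $\Omega$.

Let $\nu$ be a power of two and let $\eta$ be a Poisson process with intensity $\nu\tilde\mu$. We use the Mecke formula (Last & Penrose, 2017, Theorem 4.4): for nonnegative or integrable $F$,

$$\mathbb E\sum_{a_1,\dots,a_p\in\eta\text{ distinct}}F(a_1,\dots,a_p;\eta)=\nu^p\int\mathbb EF\big(a_1,\dots,a_p;\eta\cup\{a_1,\dots,a_p\}\big)\,d\tilde\mu^{\otimes p}.\tag{1}$$

Throughout, $h$ is any function with $\|h\|_{C^\alpha}\le1$.

### A.1 Skeletons and local kernels

Let $\mathbf v(a)\in\mathbb R^D$ list the monomials of degree less than $\alpha$ in the position of $a$. Rank the subsets of $\Omega$ whose vectors are linearly independent, first by cardinality, then by Gram determinant, and then lexicographically. For $R\subset\Omega$, the *skeleton* $\mathrm{Sk}_R(\eta)$ is the top-ranked subset of $\eta\cap R$. By Cramer's rule, each $\mathbf v(b)$ with $b\in\eta\cap R$ has coordinates in $[-1,1]$ in the skeleton basis. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

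Call $a\in R$ *covered in $R$* if $\mathbf v(a)=\sum_{b\in\eta\cap R}c_b\mathbf v(b)$ with $\sum|c_b|\le D$. Adding points to $\eta$ preserves this property. For covered $a$,

$$\mathbf v(a)=\sum_{b\in \mathrm{Sk}_R(\eta)}\ell_b(a)\mathbf v(b),\qquad|\ell_b(a)|\le D.$$

If $R$ lies over a cube of side $2^{-j}$, subtracting a Taylor polynomial gives

$$\Big|h(a)-\sum_b\ell_b(a)h(b)\Big|\lesssim2^{-j\alpha}.\tag{2}$$

Let $E_R=\{a\in R:a\in\mathrm{Sk}_R(\eta\cup\{a\})\}$. Every point of $R\setminus E_R$ is covered, by the coordinate bound applied to $\eta\cup\{a\}$.

**Lemma A.1.** *For every integer $p\ge1$, $\ \mathbb E\{\nu\tilde\mu(E_R)\}^p\le p!\,D^p$.*

*Proof.* We count in the manner of Clarkson & Shor (1989). By (1), the left side is the expected number of tuples of distinct $a_1,\dots,a_p\in\eta$ with $a_i\in\mathrm{Sk}_R(\eta_0\cup\{a_i\})$ for all $i$, where $\eta_0=\eta\setminus\{a_1,\dots,a_p\}$.

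Each of these skeletons outranks all subsets of $\eta_0$. Hence $\mathrm{Sk}_R(\eta_0\cup A)$ meets $A$ for every nonempty $A\subset\{a_1,\dots,a_p\}$. The tuple can therefore be reordered so that each point belongs to the skeleton of $\eta$ with the earlier points deleted. There are at most $D^p$ such sequences. □

Call a random kernel $\tilde H$ on $\Omega^2$ *$\Gamma$-local* if, for some deterministic finite partition of $\Omega$ into cells $R$:

- $\tilde H$ vanishes outside the blocks $R\times R$, and its restrictions to different blocks are independent;
- on $R\times R$, $|\tilde H|\le\nu\zeta_R\mathbf 1_{G_R\times G_R}$ for a random set $G_R\subset R$ and a random number $\zeta_R\ge1$;
- $\xi_R=\zeta_R\{1+\nu\tilde\mu(G_R)\}$ satisfies $\mathbb E\xi_R^3\le\Gamma$.

We use the same term for $H(x,x')$, the average of $\tilde H$ over both marks. Kernels act on functions by integration against $\mu$. Let $\hat\mu$ be the empirical law of $\nu$ fresh draws from $\mu$, and put

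$$\kappa(x)=\mathbb E\int H(x,x')^2\mu(dx'),\qquad (Bg)(x')=\int g(x)H(x,x')\hat\mu(dx).$$

Norms without subscripts are $L^2$ norms.

**Lemma A.2.** *Let $H$ be $\Gamma$-local.*

*(a) $\mathbb E\||H|u\|^2\le\Gamma\|u\|^2$, and likewise for the transpose of $H$. For every $x$, $\mathbb E(|H|1)(x)^2\le\Gamma$ and $\kappa(x)\le\Gamma\nu$.*

*(b) $\mathbb E\|Bg\|^2\le2\Gamma\|g\|^2$.*

*(c) If $|F(x,x')|\le g(x)$, then $\mathrm{Var}\iint FH\,\hat\mu(dx)\mu(dx')\le2\Gamma\|g\|^2/\nu$.*

*Proof.* By Jensen's inequality it suffices to check (a) on $\Omega$. On a cell $R$, the envelope gives

$$\int_R(|\tilde H|u)^2d\tilde\mu\le\xi_R^2\int_Ru^2d\tilde\mu,\qquad|\tilde H|1\le\xi_R,\qquad\int\tilde H(a,b)^2\tilde\mu(db)\le\nu\xi_R^2.$$

Take expectations and use $\xi_R\ge1$.

For (b), the second moment of $Bg(x')$ given $H$ is at most $(\int gH\,d\mu)^2+\nu^{-1}\int g^2H^2d\mu$. Integrate in $x'$ and apply (a).

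For (c), the variance given $H$ is at most $\nu^{-1}\int g^2(|H|1)^2d\mu$. The conditional mean is a sum of independent cell terms. By Cauchy–Schwarz, the square of each is at most

$$\nu^2\zeta_R^2\,\tilde\mu(G_R)^3\int_Rg^2d\tilde\mu\le\nu^{-1}\xi_R^3\int_Rg^2d\tilde\mu.$$

The law of total variance completes the proof. □

### A.2 The interpolation cascade

Let $\Pi_0,\Pi_1,\dots$ be a finite sequence of successively coarser partitions of $\Omega$. Each cell is a dyadic cube times a dyadic interval, and is a union of boundedly many cells of the preceding partition, called its children.

Let $t(a)$ be the first $t$ at which $a$ is covered in its $\Pi_t$-cell. Define $w_t(a,b;\eta)=\ell_b(a)$ if $t(a)=t$ and $b$ is in that cell's skeleton, and $w_t=0$ otherwise. If $a$ is never covered, then $t(a)=\infty$ and all its weights vanish. Set

$$\tilde H_t(a,b)=\nu\,w_t(a,b;\eta\cup\{b\}).$$

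By (1),

$$\mathbb E\tilde H_th(a)=\mathbb E\sum_{b\in\eta}w_t(a,b;\eta)h(b),\qquad \mathbb E(|\tilde H_t|1)(a)\le D^2\,\mathbb P\{t(a)=t\}.\tag{3}$$

By Lemma A.1,

$$\int\mathbb P\{t(a)>t\}\,\tilde\mu(da)\le D|\Pi_t|/\nu.\tag{4}$$

For $t\ge1$, the kernel $\tilde H_t$ is $O(1)$-local. To see this, note that its block over $R\in\Pi_t$ depends only on $\eta\cap R$. If $\tilde H_t(a,b)\ne0$, then $b\in E_R$. Also, $a$ is not covered in its child cell $R'$ by $\eta\cup\{b\}$, hence not by $\eta$, so $a\in E_{R'}$. Take $\zeta_R=D$ and $G_R=E_R\cup\bigcup_{R'}E_{R'}$, and apply Lemma A.1.

**Proposition A.3.** *Let $m=2^J$, and let $N$ be a power of two with $m^q\le N\le\nu$. There are $O(1)$-local kernels $H_t$, $0\le t\le J(q+1)$, such that $A=\sum_t\mathbb EH_t$ satisfies $|A|1\le D^2$ and*

$$\|h-Ah\|_p^p\lesssim m^{-p\alpha}+\frac{J+1}N\quad(p=2,3).$$

*Moreover, $\sup_x\kappa_t(x)\lesssim N$ and $\int\kappa_t\,d\mu\lesssim m^q2^{-|t-Jq|}$.*

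*Proof.* Use cubes of side $2^{-j_t}$ and intervals of length $N_t/\nu$, where

$$(j_t,N_t)=\begin{cases}(J,\,2^t),&t\le Jq,\\ \big(J-i,\ \min\{N,\,m^q2^{\lceil3\alpha\rceil i}\}\big),&t=Jq+i.\end{cases}$$

Cells of $\Pi_0$ have mass at most $1/\nu$, so $H_0$ is also $O(1)$-local, with $G_R=R$. The bound on $|A|1$ follows from (3). The right side of (4) equals $D2^{j_tq}/N_t$.

Two independent marks share an interval with probability $N_t/\nu$, so $|H_t|\le DN_t$. With (3) and (4), this gives $\kappa_t\lesssim N_t$ and $\int\kappa_td\mu\lesssim\min\{N_t,2^{j_tq}\}$. These imply both claims about $\kappa_t$.

Finally, (2)–(4) and Jensen's inequality give

$$\|h-Ah\|_p^p\lesssim m^{-p\alpha}+\sum_{i=0}^J2^{(J-i)(q-p\alpha)}\Big(\frac1N+\frac{2^{-3\alpha i}}{m^q}\Big).$$

The second part of the sum is $O(m^{-p\alpha})$ because $p\le3$. The first part is $O(m^{q-p\alpha}/N)=O(m^{-p\alpha})$ if $q>p\alpha$, and is at most $(J+1)/N$ otherwise. □

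### A.3 Resolution beyond the sample spacing

**Proposition A.4.** *Let $q>4\alpha$ and $\epsilon>0$, and let $\nu$ be large. With probability at least $1-\nu^{-2}$ over a preliminary sample of size $\nu$, the following holds conditionally on that sample. From two independent Poisson processes one can construct $O(\log\nu)$ kernels $H_t$, each $\nu^\epsilon$-local, such that $A=\sum_t\mathbb EH_t$ satisfies*

$$\|h-Ah\|^2\le C_\epsilon(\nu\log\nu)^{-2\alpha/q}.$$

*Proof. Step 1: cells.* Choose $j_0,J$ with $2^{j_0q}\asymp\nu/\log\nu$ and $2^{Jq}\asymp\nu\log\nu$. Put $\lambda_0=24\log\nu$. Let $n_\square$ be the preliminary count in a dyadic cube $\square$ of side $2^{-j_0}$. By Chernoff's bound, with the stated probability, $\nu\mu(\square)\le2n_\square+\lambda_0$ for all these cubes.

Divide the marks above $\square$ into equal intervals, their number being the least power of two that is at least $1+n_\square/\log\nu$. The resulting partition satisfies

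$$|\Pi_0|\lesssim2^{j_0q},\qquad\nu\tilde\mu(R)\le\lambda_0\quad(R\in\Pi_0).$$

Coarsen it by merging intervals in pairs until all are $[0,1)$, and then by merging cubes dyadically. Keep the cascade kernels for $t\ge1$. Write $\gamma=2\alpha/q<1/2$. By (2) and (4), points with $t(a)\ge1$ contribute an expected integrated squared error of order at most

$$\sum_{j\le j_0}2^{j(q-2\alpha)}/\nu\ \lesssim\ \nu^{-\gamma}(\log\nu)^{\gamma-1}\le(\nu\log\nu)^{-\gamma}.\tag{5}$$

*Step 2: filtering the residual at stage zero.* Fix $\eta$ and $R\in\Pi_0$. On the set $W$ of points covered in $R$, let $f=h-\sum_b\ell_b\,h(b)$.

Define a feature vector $\Phi$ on $W$ with two kinds of coordinates. The first are the functions $\ell_b$. The second are the entries of

$$2^{-(J-j)\alpha/2}\,\mathbf 1_\square(x)\,\mathbf v\big(2^j(x-x_\square)\big),$$

where $j_0<j\le J$ and $\square$ ranges over dyadic cubes of side $2^{-j}$ with corner $x_\square$. Rescale $\Phi$ by a constant so that $|\Phi|\le1$.

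Let $h_j$ be the piecewise Taylor polynomial of $h$ on cubes of side $2^{-j}$. Since the weights $\ell_b$ reproduce polynomials,

$$f=(h-h_J)+\sum_{j=j_0+1}^J(h_j-h_{j-1})-\sum_b\ell_b\,(h-h_{j_0})(b).$$

Thus $f=\langle\theta,\Phi\rangle+O(2^{-J\alpha})$, where, because $q>3\alpha$,

$$|\theta|^2\lesssim2^{-2j_0\alpha}+\sum_{j=j_0+1}^J2^{(j-j_0)q-2j\alpha+(J-j)\alpha}\lesssim2^{(J-j_0)q-2J\alpha}.$$

Let $S\theta=\langle\theta,\Phi\rangle\in L^2(\tilde\mu|_W)$ and $G=(\nu/\lambda_0)SS^*$. The operator $G$ is positive with trace at most one. Take $L=\lceil c\log\nu\rceil\le\lambda_0$, and define a polynomial of degree $L$ by

$$\pi(\sin^2\vartheta)=\frac{\sin((2L+1)\vartheta)}{(2L+1)\sin\vartheta},\qquad\pi(\lambda)=\sum_{i=0}^Lc_i\lambda^i.$$

Then $c_0=1$, and on $[0,1]$ we have $|\pi|\le1$ and $\lambda\pi(\lambda)^2\le L^{-2}$. The coefficients of the Chebyshev polynomial of degree $2L+1$ have absolute sum at most $(1+\sqrt2)^{2L+1}$, so $\sum|c_i|\le3\cdot9^L$.

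It follows that $\|\pi(G)\|_{\rm op}\le1$ and $\|\pi(G)S\|_{\rm op}^2\le\lambda_0/(\nu L^2)$. Summing over cells,

$$\sum_{R\in\Pi_0}\|\pi(G)f\|^2\lesssim2^{-2J\alpha}\Big(1+\frac{2^{Jq}\lambda_0}{\nu L^2}\Big)\lesssim c^{-2}(\nu\log\nu)^{-\gamma}.\tag{6}$$

*Step 3: an unbiased version of the filter.* Let $\eta'$ be an independent copy of $\eta$. For $a\in W$, set

$$\hat h(a)=\sum_b\ell_b(a)h(b)-\sum_{i=1}^L\frac{c_i}{\lambda_0^i}\sum_{\substack{b_1,\dots,b_i\in\eta'\cap W\\ \text{distinct}}}\langle\Phi(a),\Phi(b_1)\rangle\cdots\langle\Phi(b_{i-1}),\Phi(b_i)\rangle f(b_i).$$

By (1), $h-\mathbb E[\hat h\mid\eta]=\pi(G)f$ on $W$.

The value $\hat h(a)$ is a linear combination of the values of $h$ on $\eta\cap R$ and $\eta'\cap R$. Denote the respective weights by $w$ and $w'$, and set them to zero for $a\notin W$. They do not depend on $h$, they depend only on the points in $R$, and they are $O\big(9^L(1+|\eta'\cap R|/\lambda_0)^L\big)$. Define

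$$\tilde H_0(a,b)=\nu w(a,b;\eta\cup\{b\},\eta')+\nu w'(a,b;\eta,\eta'\cup\{b\}).$$

Applying (1) to each process gives $\mathbb E\tilde H_0h(a)=\mathbb E[\mathbf 1_W(a)\hat h(a)]$. The error bound now follows from (5), (6) and Jensen's inequality.

For locality, take $G_R=R$ and $\zeta_R=C9^L\exp\{L(|\eta'\cap R|+1)/\lambda_0\}$. The count is Poisson with mean at most $\lambda_0$, so

$$\mathbb Ee^{3L|\eta'\cap R|/\lambda_0}\le\exp\{\lambda_0(e^{3L/\lambda_0}-1)\}\le e^{20L}.$$

Hence $\mathbb E\xi_R^3\lesssim\lambda_0^3e^{27L}$, which is $o(\nu^\epsilon)$ for small enough $c$. □

## B Proofs of the upper bounds

We split the data into a bounded number of folds and change $n,n_X,n_Y$ by constant factors so that they are powers of two. Every sample introduced below is fresh. Draws from $Q$ and $Q_k$ use coordinates of different pairs.

A Poisson process of total intensity $\nu$ can be formed from $2\nu$ observations, except with exponentially small probability. We truncate each estimator to a bounded interval containing its target. Events of probability $O(n^{-2})$ then contribute $O(1/n)\lesssim\rho_*$ to the risk.

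### B.1 The pilot estimate

Let $\mathcal F=\{e^u:\|u\|_{C^\alpha}\le M\}$. Let $\widehat P$ and $\widetilde Q$ denote empirical laws of $n$ draws from $P$ and from $Q$.

**Lemma B.1.** *There is an estimator $r_0\in\mathcal F$ such that, with probability at least $1-n^{-2}$, the error $\delta=r-r_0$ satisfies*

$$\|\delta\|_{L^p(Q)}^p\lesssim n^{-p\alpha/(2\alpha+d)}+n^{-1}\log^2n,\qquad p=2,3,4.$$

*Proof.* We use the comparison sets of Yatracos (1985) at each scale $t\in\{1,1/2,1/4,\dots,1/n\}$. The class $\mathcal F$ has a sup-norm $t/8$-net of log-cardinality $O(t^{-d/\alpha})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Consider the sets $E=\{u-u'>t/2\}$ with $u,u'$ in this net, and put $\lambda_t=t^{-d/\alpha}+\log n$.

By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$, all $t$ and $E$ satisfy

$$Q(E)\le2\widetilde Q(E)+\frac{C\lambda_t}n,\qquad\Big|\widehat P(E)-\int_Er\,d\widetilde Q\Big|\lesssim\sqrt{\frac{Q(E)\lambda_t}n}+\frac{\lambda_t}n.$$

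On this event, $u=r$ satisfies

$$\Big|\widehat P(E)-\int_Eu\,d\widetilde Q\Big|\le\frac t{16}\widetilde Q(E)+\frac{C'\lambda_t}{nt}\quad\text{for all }t,E.\tag{7}$$

Let $r_0$ be a solution of (7) in the compact set $\mathcal F$, or $r_0=1$ if there is none.

Net points nearest to $r$ and $r_0$ give a set with $\{\delta>t\}\subset E\subset\{\delta>t/4\}$. Using (7) for both functions gives $\frac t4\widetilde Q(E)\le\frac t8\widetilde Q(E)+2C'\lambda_t/(nt)$. The same argument applies to $-\delta$, so $Q(|\delta|>t)\lesssim\lambda_t/(nt^2)$. Therefore

$$\|\delta\|_p^p\lesssim\sum_tt^p\min\{1,\,t^{-2-d/\alpha}/n\}+n^{-1}\log^2n.$$

The sum is $O(n^{-p\alpha/(2\alpha+d)})$ if $p<2+d/\alpha$, and $O(n^{-1}\log n)$ otherwise. □

From now on, condition on such an $r_0$. Then $\|\delta\|_{C^\alpha}\lesssim1$. Since $(4\alpha+d)^2>8\alpha(2\alpha+d)$, we also have

$$\|\delta\|_4^4+(\log n)^4\|\delta\|\,n^{-1/2}\lesssim\rho_*.\tag{8}$$

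### B.2 Combining the two modalities

Call a random linear functional $\Theta$ a *$V$-estimate of $u$* if, for every $g\in L^2(Q)$,

$$\mathbb E\Theta(g)=\int gu\,dQ,\qquad\mathrm{Var}\,\Theta(g)\le V\|g\|^2/n.$$

For example, $\Lambda=\widehat P-r_0\widetilde Q$ is an $O(1)$-estimate of $\delta$.

Let $H^X,H^Y$ be independent $\Gamma$-local kernels for the two marginals, with $\nu=n_X$ and $\nu=n_Y$. A *component* is a random function

$$U(x,y)=\Lambda\big(H^X(x,\cdot)\otimes H^Y(y,\cdot)\big).$$

Write $u=\mathbb EU$. Let $\widehat Q$ be the product of the empirical laws of $n_X$ draws from $P_X$ and $n_Y$ draws from $P_Y$. Define $[U]\,(g)=\int gU\,d\widehat Q$.

**Lemma B.2.** *We have $\|u\|_\infty\lesssim\Gamma$, $\|u\|\le\Gamma\|\delta\|$, and*

$$\mathbb EU(x,y)^2\lesssim\Gamma^2+\frac{\kappa^X(x)\kappa^Y(y)}n,\qquad\mathbb E\|U\|^2\lesssim\Gamma^2\|\delta\|^2+\frac1n\int\kappa^XdP_X\int\kappa^YdP_Y.$$

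*Moreover, $[U]$ is an $O(\Gamma^2)$-estimate of $u$.*

*Proof.* Given the kernels, $U(x,y)$ has mean $(H^X\otimes H^Y)\delta(x,y)$ and variance

$$O\Big(n^{-1}\int H^X(x,\cdot)^2dP_X\int H^Y(y,\cdot)^2dP_Y\Big).$$

Lemma A.2(a), applied in each variable, gives the moment bounds.

Next, $[U]\,(g)=\Lambda(B^XB^Yg)$, where each operator acts on its own variable. By Lemma A.2(b), the expected variance given $B^X,B^Y$ is $O(\Gamma^2\|g\|^2/n)$. The conditional mean is

$$Z=\iint F(x,x')H^X(x,x')\,\widehat P_X(dx)P_X(dx'),\qquad F(x,x')=\int\delta(x',y')(B^Yg)(x,y')P_Y(dy').$$

Here $|F(x,x')|\lesssim\|(B^Yg)(x,\cdot)\|_{L^2(P_Y)}$. Parts (c) and (b) of Lemma A.2 give $\mathbb E\,\mathrm{Var}(Z\mid B^Y)\lesssim\Gamma^2\|g\|^2/n$. The same holds given $B^X$. By the Efron–Stein inequality, $\mathrm{Var}\,Z$ is at most the sum of these two terms. □

**Passing to $Q_k$.** Draw an $n\times k$ array $(Y_{ij})$ from $P_Y$. For $g\in L^2(Q_k)$, put

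$$\hat g(x,y)=\frac1{nk}\sum_{i,j}g(x,Y_{i1},\dots,Y_{i,j-1},y,Y_{i,j+1},\dots,Y_{ik}).$$

Then $\mathbb E\|\hat g\|^2\le\|g\|^2$. Also, $\int u\hat g\,dQ$ is an average of $n$ independent variables with mean $\int\bar ug\,dQ_k$ and variance at most $\|u\|_\infty^2\|g\|^2$. So if $\Theta$ is a $V$-estimate of $u$, then $g\mapsto\Theta(\hat g)$ is a $(V+\|u\|_\infty^2)$-estimate of $\bar u$ under $Q_k$.

The map $u\mapsto\bar u$ does not increase $L^p$ norms or suprema of second moments. Hence the integrated and uniform bounds above carry over. We now drop bars and hats and write $Q$ for $Q_k$.

**Lemma B.3.** *Let $U_1,U_2,U_3$ be independent components. Let $\Theta$ be either $[U_3]$ or a fresh copy of $\Lambda$, and let $|w|\lesssim1$. Then*

$$\mathrm{Var}\,\Theta(wU_1)\lesssim\Gamma^2n^{-1}\big(\mathbb E\|U_1\|^2+\Gamma^2\|\delta\|^2\big).\tag{9}$$

*If $\Gamma=O(1)$, then also*

$$\mathrm{Var}\,\Theta(wU_1U_2)\lesssim n^{-1}\big\{1+\mathbb E\|U_1\|^2\big(1+\sup_z\mathbb EU_2(z)^2\big)\big\}.\tag{10}$$

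*Proof.* The integral $\int gU_i\,dQ$ is a conditional expectation of $[U_i]\,(g)$, so its variance is $O(\Gamma^2\|g\|^2/n)$. Let $\theta$ be the function that $\Theta$ estimates.

Given $U_1$, the variable $\Theta(wU_1)$ has variance $O(\Gamma^2\|U_1\|^2/n)$ and mean $\int w\theta U_1\,dQ$. Since $\|\theta\|\le\Gamma\|\delta\|$, this proves (9).

For (10), integrate out $\Theta$, $U_2$ and $U_1$ in that order. The three variance terms are of order $\mathbb E\|U_1U_2\|^2/n$, $\mathbb E\|U_1\|^2/n$ and $1/n$. Bound the first using independence. □

A *field* is the sum $U=\sum_\tau U_\tau$ of the components built from $H_t^X$ and $H_{t'}^Y$, over all $\tau=(t,t')$. Each field below has $O(\log^2n)$ components. These may be dependent, so we add their standard deviations. Different fields are independent.

The mean of a field is $u=A^XA^Y\delta$, and

$$\delta-u=(\mathrm{Id}-A^Y)\delta+(\mathrm{Id}-A^X)A^Y\delta.\tag{11}$$

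If $|A^Y|1\lesssim1$, then the functions $(A^Y\delta)(\cdot,y)$ have uniformly bounded Hölder norms. Thus $\|\delta-u\|_p$ is at most a constant times the sum of the two approximation errors from Appendix A.

### B.3 Proof of Theorem 4.1

*Step 1: expansion.* With $w_j=\partial_t^j\varphi(\cdot,r_0)/j!$, Taylor's formula gives

$$T_\varphi=\sum_{j=0}^3\int w_j\delta^j\,dQ+O(\|\delta\|_4^4).$$

Estimate the term $j=0$ by a sample mean and the term $j=1$ by $\Lambda(w_1)$. Since $\|w_0\|+\|w_1\|\lesssim\sigma_\varphi+\|\delta\|$, (8) bounds these errors and the remainder by $O(\sigma_\varphi n^{-1/2}+\rho_*)$.

*Step 2: the quadratic term.* Let $m=2^J$ be the largest power of two not exceeding

$$\min\{n^{2/(4\alpha+d)},\ n_X^{1/d_X},\ n_Y^{1/d_Y}\}.$$

Then $m^{-2\alpha}\asymp\rho(n_X,n_Y)$ and $n\ge m^{2\alpha+d/2}$. Build two fields $U,U'$ from Proposition A.3, with $N=n_X$ and $N=n_Y$ for the two modalities. We have

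$$\delta^2=2\delta u-u^2+(\delta-u)^2,\qquad\|\delta-u\|^2\lesssim m^{-2\alpha}+n^{-1}\log n\lesssim m^{-2\alpha}.$$

Put $e_\tau=m^d2^{-|t-Jd_X|-|t'-Jd_Y|}$, so that $\mathbb E\|U_\tau\|^2\lesssim\|\delta\|^2+e_\tau/n$.

Estimate $\int w_2\delta u\,dQ$ by $\Lambda(w_2U)$. Estimate each $\int w_2u_\tau u_{\tau'}dQ$ by $[U'_{\tau'}]\,(w_2U_\tau)$, ordering the two indices so that $e_\tau\le e_{\tau'}$. These estimates are unbiased. By (9) and (8), their total standard deviation is of order at most

$$\frac{(\log n)^4\|\delta\|}{\sqrt n}+\frac1n\sum_{\tau,\tau'}(e_\tau e_{\tau'})^{1/4}\lesssim\rho_*+\frac{m^{d/2}}n\lesssim m^{-2\alpha}.$$

*Step 3: the cubic term.* If $d\le4\alpha$, Lemma B.1 gives $\|\delta\|_3^3\lesssim\rho_*$, and we omit this term. Suppose $d>4\alpha$. We obtain error $O(m^{-2\alpha})$ for any $m$ satisfying

$$\log m\asymp\log n,\qquad m^{2\alpha+d/2}\le n,\qquad m^{3d_X/4}\le n_X,\qquad m^{3d_Y/4}\le n_Y.\tag{12}$$

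Round $m^{2/3}$ and $m^{3/4}$ down to powers of two $m_1$ and $m_2$. Build fields $U,U',U''$ at resolution $m_1$ and fields $V,V'$ at resolution $m_2$, with means $u$ and $v$. For a modality of dimension $q$, use $N\asymp\max\{m_i^q,\ m_i^{3\alpha}\log n\}$. This choice is allowed by (12), since $m_i^{3\alpha}\le n^{9/16}$.

Proposition A.3, (11) and (8) give

$$\|\delta-u\|_3\lesssim m^{-2\alpha/3},\qquad\|\delta-v\|_3\lesssim m^{-3\alpha/4},\qquad\|u\|_3\le\|\delta\|_4+\|\delta-u\|_3\lesssim m^{-\alpha/2}.$$

Now use the identity

$$\delta^3=6\delta uv-3\delta u^2+u^3-3uv^2+(\delta-u)^3+3u(\delta-v)^2.$$

By Hölder's inequality, the last two terms have $L^1$ norm $O(m^{-2\alpha})$. The integral of the first four against $w_3$ has the unbiased estimate

$$6\Lambda(w_3UV)-3\Lambda(w_3UU')+[U'']\,(w_3UU')-3[V']\,(w_3UV).$$

Expand this into $O(\log^6n)$ component terms. Apply (10) to each, taking $U_1$ to be the component of $U$. From $n\ge m^{2\alpha+d/2}$ and $\alpha/(2\alpha+d)<1/6$,

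$$\mathbb E\|U_1\|^2\lesssim n^{-\frac{2\alpha}{2\alpha+d}}+\frac{m^{2d/3}}n\lesssim m^{d/6-2\alpha}.$$

From $\max\{d_X,3\alpha\}+\max\{d_Y,3\alpha\}\le d+3\alpha$,

$$\sup_z\mathbb EU_2(z)^2\lesssim1+\frac{m^{3(d+3\alpha)/4}\log^2n}n\lesssim m^{(d+\alpha)/4}\log^2n.$$

Each term therefore has variance of order at most

$$m^{-4\alpha}\big(m^{2\alpha-d/2}+m^{\alpha/4-d/12}\log^2n\big).$$

Both exponents in the parentheses are negative, so they absorb all logarithmic factors. The choice of $m$ in Step 2 satisfies (12), which proves the unpaired bound.

*Step 4: the logarithmic gain.* Let $n_X=n_Y=n$. If $|d_X-d_Y|\le4\alpha$, then $\rho(n,n)\asymp\rho_*$ and we are done. Otherwise assume $d_X>d_Y+4\alpha$. The opposite case is the same, with the modalities exchanged when the fields are built.

Take a power of two $m\asymp(n\log n)^{1/d_X}$. It satisfies (12), so Step 3 applies. In Step 2, use Proposition A.4 for $X$, and Proposition A.3 with resolution $m$ and $N=n$ for $Y$. By (11), the bias is $O(m^{-2\alpha})$.

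Now $\Gamma=n^\epsilon$ and $\kappa^X\le\Gamma n$, so $\mathbb E\|U_\tau\|^2\lesssim\Gamma^2m^{d_Y}$. By (9), with either ordering of the indices, each of the $O(\log^4n)$ terms has variance of order at most

$$n^{4\epsilon-1}m^{d_Y}\asymp m^{-4\alpha}\cdot n^{4\epsilon}m^{-(d_X-d_Y-4\alpha)}\log n.$$

For a small fixed $\epsilon$, the factor multiplying $m^{-4\alpha}$ decays polynomially. Since $m^{-2\alpha}\asymp\rho_n$, the proof is complete. □

### B.4 The four targets and Proposition 5.1

*Upper bounds in Theorems 4.2 and 4.3.* The mutual information is $T_\varphi$ with $k=1$ and $\varphi=t\log t$. The vector $(X_1,Y_1,\dots,Y_K)$ has density $r(x,y_1)$ under $Q_K$. Symmetrizing over the $y_j$ gives

$$L_K(s^\star)=-I+\tfrac12\int\bar r\log\bar r\,dQ_K+\tfrac12\,(\text{the same integral with }X\text{ and }Y\text{ exchanged}).\tag{13}$$

Theorem 4.1 applies to each term. A held-out average estimates $L_K(s)$ at rate $n^{-1/2}$, which handles $\mathcal E_K(s)$.

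For $\mathrm{Err}_Q(s)$, first use Theorem 4.1 to obtain a bounded estimate $\hat c$ of $c_0=\int(s-\log r)\,dQ$. Then apply it on fresh data with $\varphi=(s-\hat c-\log t)^2$, and call the result $\widehat E$. Its target is

$$T_\varphi=\mathrm{Err}_Q(s)+(\hat c-c_0)^2.$$

Since $(\hat c-c_0)^2\lesssim|\hat c-c_0|$, the required rate follows.

If the marginals are known, simulate arbitrarily many unpaired observations. □

*Proof of Proposition 5.1.* For the last choice of $\varphi$, boundedness gives $\sigma_\varphi^2\lesssim T_\varphi$. Hence

$$\mathbb E\big[|\widehat E-\mathrm{Err}_Q(s)|\ \big|\ \hat c\big]\lesssim\sqrt{\mathrm{Err}_Q(s)/n}+\frac{|\hat c-c_0|}{\sqrt n}+(\hat c-c_0)^2+\rho_n.$$

Take expectations and use $\mathbb E(\hat c-c_0)^2\lesssim n^{-1}+\rho_n^2$ and $n^{-1}\le\rho_n$. □

## C Proofs of the lower bounds

Since $L_K(0)=0$, we have $\mathcal E_K(0)=-L_K(s^\star)$. It suffices to treat $T\in\{I,\ \mathcal E_K(0),\ \mathrm{Err}_Q(0)\}$.

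Suppose $r=1+\Delta$ with $\|\Delta\|_\infty\le1/2$. The function $\Delta$ integrates to zero in each variable, so $\|\bar\Delta\|^2_{L^2(Q_K)}=\|\Delta\|^2/K$. Taylor's formula and (13) give

$$T(P)=c_T\|\Delta\|_{L^2(Q)}^2+O(\|\Delta\|_\infty^3),\qquad c_T=\tfrac12,\ \tfrac{K-1}{2K},\ 1\ \text{ respectively}.\tag{14}$$

### C.1 Known marginals

These two bounds follow Birgé & Massart (1995). Both marginals are uniform, so unpaired data carry no information. Let $\psi$ be a product of $d$ nonzero smooth functions, each with mean zero, bounded by one and supported inside $(0,1)$.

First take $r=1+t\psi$ for $0\le t\le t_0$. For a small fixed $t_0$, these laws $P_t$ belong to $\mathcal P$, and (14) gives $T(P_{t_0})>0=T(P_0)$. Divide $[0,t_0]$ into $\lceil\sqrt n\rceil$ equal steps. Across some step, $T$ changes by $\gtrsim n^{-1/2}$, while the $n$-sample $\chi^2$ divergence is bounded. Le Cam's method gives $\mathcal R(T)\gtrsim n^{-1/2}$.

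Next let $m=\lceil n^{2/(4\alpha+d)}\rceil$. Let $\psi_j$ be rescaled copies of $\psi$ on the $m^d$ cubes of side $1/m$, and put $\Delta_\theta=cm^{-\alpha}\sum_j\theta_j\psi_j$ with independent uniform signs $\theta_j$. For small $c$, these laws belong to $\mathcal P$ and have $T\asymp m^{-2\alpha}$ by (14). Their $n$-sample mixture satisfies, relative to the uniform law,

$$1+\chi^2=\mathbb E_{\theta,\theta'}(1+\langle\Delta_\theta,\Delta_{\theta'}\rangle)^n\le\cosh(nm^{-2\alpha-d})^{m^d}\le e^{n^2m^{-4\alpha-d}/2}\le e^{1/2}.$$

The uniform law has $T=0$, so $\mathcal R(T)\gtrsim\rho_*$.

### C.2 One unknown marginal

We prove the bound $(\nu\log\nu)^{-2\alpha/d_X}$ for estimators that know $P_Y$ and observe $\nu$ pairs. Taking $\nu=n_X$ only adds information to the unpaired setting. Together with the symmetric bound and Appendix C.1, this proves the lower bounds in Theorems 4.2 and 4.3.

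*Step 1: moment matching.* Let $L=\lceil2\log\nu\rceil$, $b=L/(2e^2)$ and $a=b/(1+100L^2)$.

No polynomial $p$ of degree at most $L$ is within $1/5$ of $a/\lambda$ on $[a,b]$. Such a polynomial would have $p(a)-p(2a)\ge1/10$, whereas Markov's polynomial inequality gives $|p'|\le2L^2(6/5)/(b-a)<1/(10a)$.

By Hahn–Banach duality, there is a signed measure $\omega$ on $[a,b]$ of total variation one that annihilates these polynomials and has $\int(a/\lambda)\,d\omega\ge1/5$. Put $\sigma=(a/\lambda)^2\omega$, with Jordan decomposition $\sigma_+-\sigma_-$. Then $|\sigma|$ has mass at most one, and

$$\frac a5\le\int\lambda\,d\sigma\le\int\lambda\,d|\sigma|\le a,\qquad\int\lambda^2d|\sigma|=a^2,\qquad\int\lambda^ld\sigma=0\quad(2\le l\le L).\tag{15}$$

Define two priors on $(\lambda,\theta)$. Under both, $\lambda$ has law $|\sigma|$ completed by an atom at zero. Under prior $\pm$, $\theta$ is a uniform sign on the carrier of $\sigma_\pm$ and is zero elsewhere. The difference of the priors is $\sigma\otimes(\mathrm{Unif}\{\pm1\}-\delta_0)$.

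*Step 2: joint laws.* Draw $N=\lceil20\nu/a\rceil\asymp\nu\log\nu$ independent copies $(\lambda_j,\theta_j)$. Fix $2N$ points $x_j^\pm\in[0,1]^{d_X}$ separated by $\gtrsim N^{-1/d_X}$. Let $P_X$ give each of $x_j^\pm$ mass $\lambda_j/(2\sum_i\lambda_i)$, with any fixed positive weights if the sum vanishes. Let $P_Y$ be uniform on two points with first coordinates $0$ and $1$.

Put $\varepsilon=cN^{-\alpha/d_X}$. Disjoint smooth bumps give a function $g$ with

$$g(x_j^\pm)=\pm\varepsilon\theta_j,\qquad\|g\|_\infty\le\varepsilon,\qquad\|g\|_{C^\alpha}\lesssim c.$$

Set $r(x,y)=1+g(x)(2y_1-1)$. Both factors of the perturbation have mean zero, so $P=rQ$ has the stated marginals. For small $c$, $P\in\mathcal P$.

*Step 3: separation.* We have $\|\Delta\|^2=\varepsilon^2\sum_j\lambda_j\theta_j^2/\sum_j\lambda_j$. By (15) and Chebyshev's inequality, under prior $\pm$,

$$\varepsilon^{-2}\|\Delta\|^2=\frac{\int\lambda\,d\sigma_\pm}{\int\lambda\,d|\sigma|}+o_{\mathbb P}(1).$$

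The two centers differ by at least $1/5$. By (14), the values of $T$ under the two priors are separated by $\gtrsim\varepsilon^2$ with probability tending to one. Also, $\sum_j\lambda_j\ge2\nu$ with probability tending to one.

*Step 4: indistinguishability.* Draw a Poisson number of pairs from $P$, with mean $\sum_j\lambda_j$. There are at least $\nu$ pairs with probability tending to one. The counts of the atoms are sufficient, and under either prior they are independent across $j$.

For index $j$, the total count is Poisson with mean $\lambda_j$. Given that this total is $i$, the four counts are multinomial with probabilities $(1\pm\varepsilon\theta_j)/4$. For $i\le1$, averaging this conditional law over a uniform sign gives the law at $\theta_j=0$.

The total variation distance between the two mixtures for one index is therefore at most

$$\sum_{i\ge2}\frac1{i!}\Big|\int e^{-\lambda}\lambda^i\,d\sigma\Big|\le\sum_{l>L}\frac{(2b)^l}{l!}\le\sum_{l>L}e^{-l}\le\nu^{-2}.$$

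The first inequality follows by expanding $e^{-\lambda}$ and using (15). Over all indices, the distance is at most $N/\nu^2\to0$.

An estimator with risk $o(\varepsilon^2)$, applied to the first $\nu$ pairs, would distinguish the priors by Step 3. This is impossible, so

$$\mathcal R(T)\gtrsim\varepsilon^2\asymp(\nu\log\nu)^{-2\alpha/d_X}.\qquad\square$$
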